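# Overfitting hidden Markov models with nonparametric emission distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden Markov model with $K\ge3$ states is fitted to data generated with $k<K$ states, using Dirichlet priors with smallest parameter $\alpha$ on the rows of the transition matrix. Existing proofs that the posterior empties the extra states need a strongly identifiable parametric emission family. We show that the Markov dependence can replace this assumption. Suppose that the emission prior satisfies a small-ball condition and a $\chi^2$ condition, and that $\alpha$ is below an explicit bound. Then the extra states are emptied at rate $n^{-1/2}$, up to logarithms, at almost every true parameter under the $k$-state prior. This covers Pólya trees and, for small $\alpha$, Dirichlet process location mixtures of Gaussians and Gaussian emissions with unknown variances. For unrestricted emissions on an alphabet of at least $K(2K+1)$ letters, we treat every true parameter with positive, full rank transition and emission matrices. We find the marginal likelihood up to a factor bounded in probability, and a phase transition at $\alpha=1+(K-2)/k$. Below this value the extra states are emptied. Above it they are neither emptied nor merged.

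## 1 Introduction

In a finite state space hidden Markov model (HMM), observations $Y_{1:n}$ are conditionally independent given an unobserved Markov chain $(X_t)$ with transition matrix $Q=(q_{ij})$, and

$$[Y_t\mid X_t=j]\sim g_j,\qquad j\in\{1,\dots,K\}.\tag{1.1}$$

When the number of states is unknown, one can choose $K$ too large on purpose and rely on the prior to remove what is not needed. For independent mixtures, Rousseau and Mengersen (2011) showed that small Dirichlet parameters empty the extra components, while large ones merge them with true components. For HMMs, Gassiat and Rousseau (2014) obtained concentration rates and an order estimator under large Dirichlet parameters. They also proved merging when two states are fitted to independent data. Posterior emptying was then proved by van Havre et al. (2016), for rows with prior $\mathcal D(\bar\alpha,\alpha,\dots,\alpha)$, where $\alpha$ is small and $\bar\alpha$ is very large.

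These results on emptying and merging rest on strong identifiability: the emission densities and their first two derivatives must satisfy a linear independence condition. Overfitting is then penalised as in a mixture, because a redundant state must nearly copy the emission parameter of a true one. The condition fails for Gaussian emissions with unknown means and variances, a case left for future work by van Havre et al. (2016). It fails more seriously for categorical and nonparametric emissions (Yau et al., 2011). There a true density is itself a mixture of very different admissible densities, so a state can be divided without copying anything.

Nonparametric HMMs are nevertheless identifiable (Allman et al., 2009; Gassiat et al., 2016), and their order can be estimated by spectral or penalised least squares methods (Lehéricy, 2019). The Bayesian theory of Vernet (2015) and Moss and Rousseau (2024) takes the order as known. For categorical emissions, Yamazaki and Watanabe (2005) gave bounds on the overfitted marginal likelihood. Recent work on overfitted HMMs includes Khalil and Leung (2026) on order selection and Pham et al. (2026) on recovery of the latent structure. To our knowledge, it was not known whether the posterior empties extra states when the emissions are unrestricted.

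This paper has three objectives. The first is to prove emptying for general emission priors, at almost every true parameter (Theorem 2.1). The second is to find the exact threshold, and what happens beyond it, for large finite alphabets and every nondegenerate true parameter (Theorem 2.2). The third, in Section 3, is to verify the assumptions for standard priors and to deduce an order estimator that needs no emission model. All proofs are in Section 3 and Appendix A.

### 1.1 Notations and set-up

Throughout, $K\ge3$, $1\le k<K$ and $m=K-k$. Let $\mathcal Q_K$ be the set of $K\times K$ transition matrices, and $\mu_Q$ the stationary distribution of a positive $Q$. The $g_j$ are densities with respect to a fixed measure on a space $\mathcal Y$.

For $\theta=(Q,g_1,\dots,g_K)$, let $P_\theta$ be the law of (1.1) with a fixed positive initial distribution $\nu$, and let $f_n(\cdot\mid\theta)$ be the likelihood. The data have the stationary law $P^*$, with density $f_n^*$, of a $k$-state HMM with parameter $\theta^*=(Q^*,g_1^*,\dots,g_k^*)$.

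We consider priors $\pi$ of the following form.

- **(C1)** The rows of $Q$ are independent, with laws $\mathcal D(\alpha_{i1},\dots,\alpha_{iK})$. All $\alpha_{ij}\ge\alpha>0$, with equality when $i\le k<j$. Finite mixtures of such priors with the same $\alpha$ are allowed.
- **(C2)** The densities $g_j$ are i.i.d. with law $\pi_g$, independent of $Q$, and $(g,y)\mapsto g(y)$ is jointly measurable.

Condition (C1) includes the exchangeable prior. It also includes the column, diagonal and mixture priors of van Havre et al. (2016), for every $\bar\alpha\ge\alpha$.

The marginal likelihood is $Z_n=\int f_n(Y_{1:n}\mid\theta)\,\pi(d\theta)$. We write $e(Q)$ for the sum of the $m$ smallest entries of $\mu_Q$, and

$$K_n(Q)=\#\{j:\mu_Q(j)>n^{-1/4}\}.$$

For $Q'\in\mathcal Q_k$, let $\ell(Q,Q')$ be the minimum, over relabellings of the $K$ states, of

$$\sum_{j>k}\mu_Q(j)+\max_{a,b\le k}|q_{ab}-q'_{ab}|.$$

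Finally, $|\cdot|$ is the Euclidean norm, and $s(H)=\min_{|v|=1}|v^\top H|$ measures the linear independence of the rows of a matrix $H$.

## 2 Asymptotic behaviour of the posterior distribution

We use two conditions on the emission prior.

- **A1** *Small balls.* There are a bounded measurable $\phi:\mathcal Y\to\mathbb R^L$ and constants $\beta,C>0$ such that the $K\times L$ matrix $H$ with rows $H_j=\int\phi\,g_j$ satisfies $\pi(s(H)\le t)\le Ct^\beta$ for all $t>0$.
- **A2** *Offset.* For $\pi_g$-almost every $g^*$, we have $\pi_g(g:\int g^2/g^*<\infty)>0$.

The function $\phi$ appears only in the proofs. The posterior uses the full observations. Let $\pi_k$ be the law under which $Q^*$ is uniform on $\mathcal Q_k$ and, independently, the $g_a^*$ are i.i.d. from $\pi_g$. Set

$$\alpha_c=1+\frac{K-2}{k}.$$

**Theorem 2.1.** *Assume (C1), (C2), A1, A2 and*

$$\alpha<\min\Big\{\alpha_c,\ \frac{\beta}{2km}\Big\}.\tag{2.1}$$

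*(i) There is $b<\infty$ such that, for $\pi_k$-almost every $\theta^*$, $P^*$-almost surely,*

$$\pi\big(e(Q)>(\log n)^b/\sqrt n\mid Y_{1:n}\big)\to0,\qquad \pi\big(K_n(Q)=k\mid Y_{1:n}\big)\to1 .$$

*(ii) If $\theta^*$ is drawn from $\pi_k$, then for every $M_n\to\infty$, $\pi(e(Q)>M_n/\sqrt n\mid Y_{1:n})\to0$ in probability under the joint law of $\theta^*$ and the data.*

The exceptional null set resembles the one in Doob's (1949) theorem. That theorem does not apply here, because the overfitted prior gives no mass to parameters with only $k$ states.

The next result removes the null set for categorical emissions. It also shows that $\alpha_c$ in (2.1) cannot be replaced by a larger number. Here $H$ and $H^*$ are the matrices of emission probabilities.

**Theorem 2.2.** *Let $\mathcal Y=\{1,\dots,L\}$ with $L\ge K(2K+1)$. Assume (C1) and (C2), where $\pi_g$ has a bounded density on the simplex that is continuous and positive in its interior. Let $Q^*$ and $H^*$ have positive entries and rank $k$. The following hold under $P^*$.*

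*(i) For every $\alpha>0$, with $d=k(k+L-2)$,*

$$\log\frac{Z_n}{f_n^*(Y_{1:n})}=-\frac{d+m\min\{k\alpha,\ K+k-2\}}{2}\,\log n+O_p(1).$$

*(ii) If $\alpha<\alpha_c$, then for every $M_n\to\infty$,*

$$\pi\big(\ell(Q,Q^*)>M_n/\sqrt n\mid Y_{1:n}\big)=o_p(1),\qquad \pi\big(K_n(Q)\ne k\mid Y_{1:n}\big)=o_p(1).$$

*(iii) If $\alpha>\alpha_c$, then for every $v_n\to0$,*

$$\pi\big(\min_j\mu_Q(j)\le v_n\ \text{ or }\ s(H)\le v_n\mid Y_{1:n}\big)=o_p(1).$$

In case (iii), all $K$ states keep positive mass and their emission distributions stay linearly independent. Discarding light states and combining similar ones therefore cannot recover $k$.

The value of $\alpha_c$ has a simple explanation. Emptying requires $km$ transition probabilities to be of order $n^{-1/2}$, which has prior probability of order $n^{-km\alpha/2}$. The competing configuration is a *split*. Each fitted state $j$ is assigned a true state $\bar j$ and a weight $w_j\ge0$, with

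$$q_{ij}=q^*_{\bar i\bar j}\,w_j,\qquad \sum_{j:\bar j=a}w_j=1,\qquad\sum_{j:\bar j=a}w_jg_j=g_a^*.\tag{2.2}$$

A split reproduces $P^*$ exactly, and it constrains the emissions no more than the $k$-state model does. It does impose $m(K+k-2)=km\alpha_c$ further equations on $Q$, and each costs a factor $n^{-1/2}$.

The proofs show that nothing is cheaper than these two configurations. There are three steps.

1. A martingale bound compares the moments of three consecutive observations with those of the fitted chain started from its own occupation frequencies. It holds for every $Q$, ergodic or not, which is why no large $\bar\alpha$ is needed.
2. If these moments are within $\epsilon$ of those of a nondegenerate $k$-state HMM, then $Q$ is within $O(\epsilon/s(H)^2)$ of a split, in a weighted sense that allows vanishing weights. We bound the prior mass of this set at every scale of the weights. The algebra adapts the diagonalisation used in spectral estimation (Anandkumar et al., 2012).
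3. For Theorem 2.1, both the numerator and the denominator of the posterior are compared with the marginal likelihood of the $k$-state model. The cost of learning the emissions cancels and never has to be evaluated.

Comparing marginal likelihoods by a supermartingale is classical (Dawid, 1992). Bounding $Z_n$ below through small transitions into the extra states follows van Havre et al. (2016).

## 3 Applicability of the asymptotic theory

### 3.1 Verification of the assumptions

Some row of $H$ is always within $\sqrt K\,s(H)$ of the span of the others. Since the rows are independent, A1 holds as soon as

$$\pi(\operatorname{dist}(H_1,S)\le t)\le Ct^\beta\quad\text{for all subspaces } S\text{ with }\dim S<K.\tag{3.1}$$

**Finite alphabets.** Let $L\ge K$, let $\phi$ be the vector of letter indicators, and let $\pi_g$ have a bounded density. In a bounded part of the hyperplane $\{h:\sum_lh_l=1\}$, a point within a small distance $t$ of $S$ is within $O(t)$ of the intersection of $S$ with the hyperplane. This intersection has dimension at most $K-2$. Hence $\beta=L-K+1$, and A2 is immediate.

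**Pólya trees.** Take a dyadic Pólya tree on $[0,1]$ with $\mathrm{Beta}(a_i,a_i)$ splits at depth $i$, where $a_i>1$ and $\sum_i1/a_i<\infty$. For independent draws $g$ and $g^*$, Fatou's lemma gives A2:

$$E\int g^2/g^*\le\prod_i\Big(1+\frac1{2a_i+1}\Big)\Big(1+\frac1{2a_i-2}\Big)<\infty .$$

Fix $J\ge K$, and let $\phi$ list the indicators of the intervals of depth $2J+1$. Descend $2J$ levels, always to the heavier child. The lighter children passed on the way are disjoint. The $i$th contains an interval of depth $2J$ with mass at least $2^{-2J}U_i$, where the smaller split fractions $U_i$ are independent and have bounded densities. So, outside an event of probability $Ct^{J/2}$, there are $J$ intervals of depth $2J$ with mass at least $\sqrt t$.

Given the first $2J$ levels, the masses of their left halves are independent, with densities at most $Ct^{-1/2}$. This vector of masses is within $t$ of a given subspace of dimension less than $K$ with probability at most $Ct^{(J-K+1)/2}$. Thus A1 holds for every $\beta$, and Theorem 2.1 applies for all $\alpha<\alpha_c$.

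**Gaussian emissions with unknown variances.** Let $g=\mathcal N(\gamma,\sigma^2)$, with $\sigma^2$ inverse gamma and $\gamma=\gamma_0+\tau Z$. Here $Z$ is standard normal and independent of $\sigma$, and $\tau>0$ is constant or proportional to $\sigma$. Condition A2 holds because $\int g^2/g^*<\infty$ when $\sigma<\sigma^*$.

Take $\phi_l(y)=y^le^{-y^2}$ for $0\le l<K$, and put $\omega=1+2\sigma^2$. For a unit vector $v$,

$$v\cdot H_1=\omega^{-1/2}e^{-\gamma^2/\omega}\,p(\gamma/\omega),$$

where $p(x)=\sum_lv_lE\,\mathcal N(x,\sigma^2/\omega)^l$. The map from $v$ to the coefficients of $p$ is unitriangular with bounded entries. Hence $p(\gamma/\omega)$, as a polynomial in $Z$, has coefficient norm at least $c\min(1,\tau/\omega)^K$.

A polynomial of degree less than $K$ and coefficient norm one has modulus at most $t$ at $Z$ with probability at most $Ct^{1/K}$ (Carbery and Wright, 2001). Also $\gamma^2/\omega\le C(1+Z^2)$, and $\sigma$ has moments of small positive and negative orders. By the Cauchy–Schwarz inequality, for some $\beta>0$,

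$$\sup_{|v|=1}E|v\cdot H_1|^{-\beta}<\infty.\tag{3.2}$$

Taking $v$ orthogonal to $S$ gives (3.1).

**Dirichlet process location mixtures.** Let $g=\sum_ip_i\,\mathcal N(\gamma_i,\sigma^2)$, where $\sigma^2$ is inverse gamma and $\sum_ip_i\delta_{\gamma_i}$ is an independent Dirichlet process with mass $M$ and normal base measure.

Given the other stick-breaking variables, the atoms and $\sigma$, the quantity $v\cdot H_1$ has the form $x+x'p_1$ with $p_1\sim\mathrm{Beta}(1,M)$. For $\beta<\min(1,M)$,

$$E|x+x'p_1|^{-\beta}\le C(|x|+|x'|)^{-\beta}\le C|x+x'|^{-\beta}.$$

Since $x+x'$ is the value for the single Gaussian $\mathcal N(\gamma_1,\sigma^2)$, (3.2) holds for small $\beta$.

For A2, bound $g^*$ below by its first component. When $\sigma<\sigma^*$, convexity gives $\int g^2/g^*\le C\sum_ip_ie^{C\gamma_i^2}$, with $C$ depending on $g^*$ and $\sigma$. The sum is almost surely finite, because $p_i$ decays geometrically and $\gamma_i^2=O(\log i)$.

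In the last two examples, Theorem 2.1 therefore applies for all sufficiently small $\alpha$.

### 3.2 Order estimation without an emission model

Pass each observation independently through a Markov kernel $\kappa$ from $\mathcal Y$ to $\{1,\dots,L\}$. The coded sequence is a categorical HMM with the same $Q^*$, whatever the original emission laws $G_a^*$. Binning is the deterministic case, used with known order by Gassiat et al. (2018) and Moss and Rousseau (2024). Theorem 2.2 applies whenever the coded emission matrix is positive and has rank $k$.

A random code ensures this. Suppose that a countable algebra $(B_i)_{i\ge1}$ generates the $\sigma$-field of $\mathcal Y$. Draw $\rho_i,\rho_i'$ independently and uniformly on the simplex, and set

$$\kappa(\cdot\mid y)=\sum_{i\ge1}2^{-i}\{\mathbf 1_{B_i}(y)\rho_i+\mathbf 1_{B_i^c}(y)\rho'_i\}.$$

**Corollary 3.1.** *Let $Q^*$ be positive and invertible, and let $G_1^*,\dots,G_k^*$ be any linearly independent probability measures. Take $L$ and the prior as in Theorem 2.2, with $\alpha<3/2$. For almost every $\kappa$, the posterior given the coded data satisfies the conclusions of Theorem 2.2(ii).*

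*Proof.* We have $\alpha_c\ge3/2$, and $H^*$ is positive. The vectors $(G_a^*(B_i))_{a\le k}$ span $\mathbb R^k$, so $k$ of them form a basis. Condition on all the code variables except the corresponding $\rho_i$. The first $k$ columns of $H^*$ are then an invertible affine image of a random $k\times k$ matrix with a density. They are almost surely linearly independent. ∎

## 4 Discussion

With unrestricted emissions, an independent mixture carries no information about its number of components. In an HMM, a divided state leaves a trace in the serial dependence unless many transition probabilities are tuned together. This is enough to make overfitting work.

In the setting of Theorem 2.2, any $\alpha<3/2$ empties the extra states whatever the true order. This includes the uniform prior. Any $\alpha>K-1$ keeps $K$ distinct states. Large exchangeable parameters, which give consistent order estimation under strong identifiability (Gassiat and Rousseau, 2014), are therefore unsuitable here.

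Some limitations remain. Theorem 2.1 says nothing about a particular true density, and in infinite dimensions a prior null set can be large. Corollary 3.1 avoids this only by discarding information. The bound $\beta/(2km)$ and the alphabet size in Theorem 2.2 are not claimed to be sharp, and alphabets with fewer than $K$ letters are not covered.

## Appendix A: Proofs of Theorems 2.1 and 2.2

Appending a constant coordinate to $\phi$ cannot decrease $s(H)$, so we may assume that $z\cdot\phi\equiv1$ for some vector $z$. Put

$$\mathcal H=\{h\in\mathbb R^L: h\cdot z=1,\ |h|\le2\sup|\phi|\}.$$

Fix $0<\eta<1/(2K)$. Let $\mathcal Q^\eta$ be the set of matrices in $\mathcal Q_k$ with all entries at least $\eta$, and let

$$\mathcal R_\eta=\{(Q',H')\in\mathcal Q^\eta\times\mathcal H^k:\ s(Q')\ge\eta,\ s(H')\ge\eta\}.$$

The constants $c$ and $C$, and those in $O(\cdot)$, may depend on $K$, $\phi$, $\eta$, $\nu$, the prior and the exponent $\zeta$ introduced below. In Section A.3 they may also depend on $\theta^*$.

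For a probability vector $\mu$, define

$$T(\mu,Q,H)=\sum_{i,j,l}\mu_iq_{ij}q_{jl}\,H_i\otimes H_j\otimes H_l,\qquad T(Q',H')=T(\mu_{Q'},Q',H').$$

Let $\hat T_n$ be the average of $\phi(Y_t)\otimes\phi(Y_{t+1})\otimes\phi(Y_{t+2})$ over $t\le n-2$. For compact $\mathcal R\subset\mathcal R_\eta$, set

$$\Delta_{\mathcal R}(Q,H)=\min_{\mu}\min_{(Q',H')\in\mathcal R}|T(\mu,Q,H)-T(Q',H')|,$$

$$\Omega_n(x)=\Big\{\min_{(Q',H')\in\mathcal R}|\hat T_n-T(Q',H')|\le x/\sqrt n\Big\}.$$

### A.1 Four lemmas

**Lemma A.1.** *Let $x\ge1$. If $(Q^*,H^*)\in\mathcal R$, then $P^*(\Omega_n(x)^c)\le Ce^{-cx^2}$. Moreover, for every measurable $\psi\ge0$,*

$$\int\psi(\theta)\,P_\theta(\Omega_n(x))\,d\pi\le C\sum_{l\ge1}e^{-cl^2}\int_{\{\Delta_{\mathcal R}\le lx/\sqrt n\}}\psi\,d\pi .$$

*Proof.* Consider any HMM with at most $K$ states. Let $\hat\mu$ be the empirical law of $X_1,\dots,X_{n-2}$, and let $\mathcal G_t=\sigma(X_{1:t},Y_{1:t-1})$. The bounded variable

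$$\phi(Y_t)\otimes\phi(Y_{t+1})\otimes\phi(Y_{t+2})-T(\delta_{X_t},Q,H)$$

is $\mathcal G_{t+3}$-measurable and has mean zero given $\mathcal G_t$. Apply Azuma's inequality to each coordinate, on each residue class of $t$ modulo 3. Apply it also to the martingale differences $\delta_{X_{t+1}}-\delta_{X_t}Q$. This gives

$$P\big(|\hat T_n-T(\hat\mu,Q,H)|+|\hat\mu Q-\hat\mu|>y/\sqrt n\big)\le Ce^{-cy^2},\qquad y\ge0.\tag{A.1}$$

For $Q^*\in\mathcal Q^\eta$, Doeblin's contraction gives $|\hat\mu-\mu_{Q^*}|\le C|\hat\mu Q^*-\hat\mu|$. This proves the first claim.

If $\Delta_{\mathcal R}>(l-1)x/\sqrt n$, then $\Omega_n(x)$ implies $|\hat T_n-T(\hat\mu,Q,H)|>(l-2)x/\sqrt n$. The second claim follows from (A.1). ∎

For $Q'\in\mathcal Q^\eta$ and $r>0$, let $\Sigma(Q',r)$ be the set of $Q\in\mathcal Q_K$ with the following property. After relabelling the states, there are a map $j\mapsto\bar j\in\{1,\dots,k\}$ and weights $w_j\ge0$ such that, for all $a\le k$ and $i,j\le K$,

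$$\bar a=a,\qquad w_a\ge1/K,\qquad\sum_{j:\bar j=a}w_j=1,\qquad w_i\,|q_{ij}-q'_{\bar i\bar j}w_j|\le r.\tag{A.2}$$

For $r\ge1$ this set is all of $\mathcal Q_K$.

**Lemma A.2.** *Let $(Q',H')\in\mathcal R_\eta$, let $H\in\mathcal H^K$ have $s=s(H)>0$, and suppose that $|T(\mu,Q,H)-T(Q',H')|\le\epsilon$. Then $Q\in\Sigma(Q',C\epsilon/s^2)$. Moreover, $\mu$ is within $C\epsilon/s^2$ of one of at most $C$ points that depend only on $(Q,Q')$.*

*Proof.* Put $r=\epsilon/s^2$. We may assume that $r$ is below a small constant, since otherwise both claims are trivial. As $s\le C$, we have $\epsilon/s=O(r)$.

Take a right inverse $H^+$ of $H$ with norm $O(1/s)$. Since $Hz=\mathbf 1$, adding $(z-H^+\mathbf 1)\mathbf 1^\top/K$ preserves these properties and arranges that $H^+\mathbf 1=z$. Set $W=H'H^+$, so that $W\mathbf 1=\mathbf 1$.

Write $\mu'=\mu_{Q'}$, $F=\operatorname{diag}(\mu)Q$ and $F'=\operatorname{diag}(\mu')Q'$. Contracting the last index of the tensors with $z$, and then the last two, gives

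$$H^\top FH=H'^\top F'H'+O(\epsilon),\qquad \mu H=\mu'H'+O(\epsilon).$$

Therefore

$$F=W^\top F'W+O(r),\qquad\mu=\mu'W+O(r).\tag{A.3}$$

Next, $T(\mu,Q,H)=\sum_jA_j\otimes H_j\otimes B_j$, where $A=F^\top H$ and $B=QH$. The corresponding matrices $A'$ and $B'$ have bounded right inverses, because $(Q',H')\in\mathcal R_\eta$. Apply these inverses to the first and third indices of both tensors, and apply column $j$ of $H^+$ to the second index.

The first tensor becomes a matrix of rank at most one. The second becomes $\operatorname{diag}(W_{1j},\dots,W_{kj})$. They differ by $O(\epsilon/s)$, so all singular values of the diagonal matrix except the largest are $O(r)$. Hence there is an index $\bar j$ with $W_{aj}=O(r)$ for all $a\ne\bar j$.

Put $\tilde w_j=\mu_j/\mu'_{\bar j}\in[0,1/\eta]$. The second relation in (A.3) gives $W_{aj}=\mathbf 1_{a=\bar j}\,\tilde w_j+O(r)$. The first relation and $W\mathbf 1=\mathbf 1$ then give

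$$\mu_i\,|q_{ij}-q'_{\bar i\bar j}\tilde w_j|=O(r),\qquad\sum_{j:\bar j=a}\tilde w_j=1+O(r).$$

Normalise the $\tilde w_j$ within each class to obtain the $w_j$, and give the label $a$ to the heaviest state of class $a$. Since $w_i\le C\mu_i$, this proves (A.2) with $Cr$ in place of $r$.

Taking $i=1$ gives $\mu_j=\mu'_{\bar j}\,q_{1j}/q'_{1\bar j}+O(r)$. There are boundedly many labellings and class maps, which proves the last claim. ∎

Write $\Lambda=km\min(\alpha,\alpha_c)$.

**Lemma A.3.** *There is $\zeta_0>0$, depending only on $(K,k,\alpha)$, such that the following hold for $0<\zeta<\zeta_0$, $Q'\in\mathcal Q^\eta$ and $r>0$.*

*(a) For every $\alpha$, $\ \pi(\Sigma(Q',r))\le Cr^{k(k-1)+\Lambda}$.*

*(b) If $\alpha<\alpha_c$, then $\int_{\Sigma(Q',r)}\ell(Q,Q')^\zeta\,d\pi\le Cr^{k(k-1)+\Lambda+\zeta}$.*

*(c) If $\alpha>\alpha_c$, then $\pi(Q\in\Sigma(Q',r),\ \min_j\mu_Q(j)\le v)\le Cr^{k(k-1)+\Lambda}(v+r)^\zeta$ for all $v\ge0$.*

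*Proof.* We may take $r\le1$. The prior density is at most $C\prod_{i,j}q_{ij}^{\alpha-1}$. This bound is invariant under relabelling, so we fix the labelling and the class map in (A.2).

For $j>k$, round $w_j$ down to $(N_j-1)r$, where $N_j$ is an integer between $1$ and $2/r$, and add the remainder to $w_{\bar j}$. Set $u_j=N_jr$ for $j>k$ and $u_a=1$ for $a\le k$, and let $\delta_i=r/u_i$. With the rounded weights, $Q$ lies in the box

$$\mathcal B_N=\{Q:\ |q_{ij}-q'_{\bar i\bar j}w_j|\le C_1\delta_i\ \text{ for all }i,j\}.$$

We claim that the integral of $\prod_jq_{ij}^{\alpha-1}$ over row $i$ of this box is at most

$$C\prod_{j=2}^K\delta_i(u_j+\delta_i)^{\alpha-1}.\tag{A.4}$$

If $C_1\delta_i>\eta/(2K)$, the product is bounded below and the claim is trivial. Otherwise $q_{i1}\ge\eta/(2K)$, and we integrate over the other $K-1$ coordinates using

$$\int_{x\ge0,\ |x-x_0|\le C_1\delta}x^{\alpha-1}\,dx\le C\delta(x_0+\delta)^{\alpha-1}.$$

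Since $\delta_i\ge r/2$, the ratio of $q'_{\bar i\bar j}w_j+\delta_i$ to $u_j+\delta_i$ is bounded above and below. This proves (A.4). The same two cases show that (A.4) remains true with an extra factor $q_{i1}^{-\zeta}$ in the integrand, provided $\zeta<\alpha$.

Multiplying over the rows, and using $k\alpha_c=K+k-2$, we obtain

$$\pi(\mathcal B_N)\le Cr^{k(k-1)+km\alpha}\prod_{i>k}\Big\{N_i^{-1-k(\alpha_c-\alpha)}\prod_{j>k}(rN_j+N_i^{-1})^{\alpha-1}\Big\}.\tag{A.5}$$

*Case $\alpha<\alpha_c$.* If $\alpha\ge1$, the inner product in (A.5) is bounded. If $\alpha<1$, it is at most $N_i^{m(1-\alpha)}$, and

$$k(\alpha_c-\alpha)-m(1-\alpha)=2k-2+(m-k)\alpha\ge\alpha(K-2)>0.$$

In both cases the term in braces is at most $CN_i^{-1-\zeta_1}$ for some $\zeta_1>0$. Summing over $N$ proves (a).

For (b), the stationary flows into and out of $\{k+1,\dots,K\}$ are equal. On $\mathcal B_N$ this gives

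$$\sum_{i>k}\mu_Q(i)\,q_{i1}\le\max_{a\le k}\sum_{j>k}q_{aj}\le C\max_{j>k}u_j.$$

Also $|q_{ab}-q'_{ab}|\le C\max_{j>k}u_j$ for $a,b\le k$. Hence $\ell(Q,Q')\le Cr\prod_{i>k}N_i/q_{i1}$. For $\zeta<\min(\alpha,\zeta_1)$, the weighted version of (A.4) and summation over $N$ prove (b).

*Case $\alpha\ge\alpha_c$.* Now $\alpha>1$. Keeping only the factor $j=i$ of the inner product in (A.5) gives

$$\pi(\mathcal B_N)\le Cr^{k(k-1)+km\alpha_c}\prod_{i>k}N_i^{-1}(rN_i)^{k(\alpha-\alpha_c)}(rN_i+N_i^{-1})^{\alpha-1}.$$

Each factor has a bounded sum over $N_i\le2/r$, which proves (a).

For (c), suppose that every $N_i$ exceeds a large constant. Then $q_{ia}\ge c$ for all $i$ and all $a\le k$, and $q_{1j}\ge cu_j$ for all $j$. Hence $\mu_Q(j)\ge cu_j$ for all $j$. It follows that $\min_j\mu_Q(j)\le v$ forces $rN_i\le C(v+r)$ for some $i>k$. The sum of the $i$th factor over this range is at most $C\min\{1,(v+r)^{k(\alpha-\alpha_c)}\}$. ∎

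**Lemma A.4.** *Let $\theta'$ have $k'\le K$ states and transition probabilities at least $\eta$, and let $0<\epsilon\le1$. Suppose that the $K$-state parameter $\theta$ satisfies, for all $a,b\le k'<j$,*

$$|\log(q_{ab}/q'_{ab})|\le\epsilon,\qquad e^{-\epsilon}g'_a\le g_a\le e^\epsilon g'_a,$$

$$q_{jb}\ge\eta,\qquad\sum_{l>k'}q_{jl}\le\eta/6,\qquad\int g_j^2/g'_1\le1/\eta.\tag{A.6}$$

*Start both chains from the same law on $\{1,\dots,k'\}$, with entries at least $\eta$. Then the two laws of $Y_{1:n}$ are within $C\epsilon\sqrt n$ in total variation.*

*Proof.* Let $p_t$ and $p'_t$ be the two conditional laws of $X_t$ given $Y_{1:t-1}$. Their first $k'$ entries are at least $\eta/3$. Under $\theta$, let $\xi_t$ and $\hat\xi_t$ be the probabilities of $\{X_t>k'\}$ given $Y_{1:t-1}$ and $Y_{1:t}$ respectively. All expectations and norms below are under $\theta$.

The predictive density of $Y_t$ is at least $\eta g'_1/9$, so

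$$E(\hat\xi_t^2\mid Y_{1:t-1})=\int\frac{\big(\sum_{j>k'}p_t(j)g_j\big)^2}{\sum_jp_t(j)g_j}\le\frac{9\xi_t^2}{\eta^2}.$$

Also $\xi_1=0$ and $\xi_{t+1}\le\epsilon+\eta\hat\xi_t/6$. By induction, $\|\xi_t\|_2\le2\epsilon$ and $\|\hat\xi_t\|_2\le C\epsilon$.

Consider the Hilbert projective distance

$$h_t=\max_{a,b\le k'}\log\frac{p_t(a)\,p'_t(b)}{p_t(b)\,p'_t(a)}\le C.$$

A matrix with entries in $[\eta,1]$ contracts this distance by a factor $\varrho=\varrho(\eta)<1$ (Birkhoff, 1957). Multiplying both vectors by the same nonnegative, nonzero diagonal matrix does not increase it.

The vector $p'_{t+1}$ is proportional to $(\sum_ap'_t(a)g'_a(Y_t)q'_{ab})_b$. If $\hat\xi_t\le1/2$, the first $k'$ entries of $p_{t+1}$ are proportional to the same expression with $p_t$ in place of $p'_t$, up to factors $\exp\{O(\epsilon+\hat\xi_t)\}$. Therefore

$$h_{t+1}\le\varrho h_t+C(\epsilon+\hat\xi_t).$$

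This is trivially true when $\hat\xi_t>1/2$. Since $h_1=0$, we get $\|h_t\|_2\le C\epsilon$.

The two predictive densities differ by at most

$$C(h_t+\xi_t+\epsilon)\sum_{a\le k'}g'_a+\sum_{j>k'}p_t(j)g_j,$$

and the one under $\theta'$ is at least $\eta\sum_ag'_a$. Their $\chi^2$ divergence is thus at most $C(h_t+\xi_t+\epsilon)^2$. The chain rule bounds the Kullback–Leibler divergence of the joint laws by $Cn\epsilon^2$, and Pinsker's inequality completes the proof. ∎

We combine Lemma A.4 with two elementary facts. First, $f_n(\cdot\mid\theta)$ is at least $\min_j\nu_j$ times the likelihood under any other initial law. Second, let $P$ and $\tilde P$ be laws of the observation sequence, with densities $p_n$ and $\tilde p_n$ for $Y_{1:n}$. If their restrictions to $Y_{1:N}$ are within $\delta$ in total variation, then

$$P(\tilde p_n<p_n/2\ \text{ for some }n\le N)\le2\delta.\tag{A.7}$$

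Indeed, decomposing this event $E$ according to the first such $n$ gives $\tilde P(E)\le P(E)/2$.

### A.2 Proof of Theorem 2.1

Here $\Lambda=km\alpha$. By (2.1), we can choose $\zeta<\zeta_0$ with $2(\Lambda+\zeta)<\beta$. This choice does not depend on $\eta$.

Let $\Theta_\eta$ be the set of $\theta^*$ such that $(Q^*,H^*)\in\mathcal R_\eta$ and $\pi_g(g:\int g^2/g_1^*\le1/\eta)\ge\eta$. By A1 and A2, these sets increase to a set of full $\pi_k$-measure as $\eta\downarrow0$. It is therefore enough to work with $\theta^*\sim\pi_k(\cdot\mid\Theta_\eta)$, for a fixed small $\eta$. Let $\bar P$ be the resulting law of the data, with densities $\bar f_n$.

**Numerator.** Take $\mathcal R=\mathcal R_\eta$ and $\ell(Q)=\min_{Q'\in\mathcal Q^\eta}\ell(Q,Q')$. For $r\le1$, the union of the sets $\Sigma(Q',r)$ over $Q'\in\mathcal Q^\eta$ is covered by $Cr^{-k(k-1)}$ sets $\Sigma(Q'',2r)$ with $Q''\in\mathcal Q^\eta$. By Lemma A.3(b), the integral of $\ell^\zeta$ over this union is at most $Cr^{\Lambda+\zeta}$. The same bound is trivial for $r>1$.

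Since $Q$ and $H$ are independent, Lemma A.2 and A1 give, for every $\epsilon>0$,

$$\int_{\{\Delta_{\mathcal R}\le\epsilon\}}\ell(Q)^\zeta\,d\pi\le C\,E\big[(\epsilon/s(H)^2)^{\Lambda+\zeta}\big]\le C\epsilon^{\Lambda+\zeta}.$$

Let $S_n=\int\ell(Q)^\zeta f_n(Y_{1:n}\mid\theta)\,d\pi$. By Lemma A.1, for $x\ge1$,

$$\bar E\big[\mathbf 1_{\Omega_n(x)}\,S_n/\bar f_n\big]\le\int\ell^\zeta\,P_\theta(\Omega_n(x))\,d\pi\le C(x/\sqrt n)^{\Lambda+\zeta}.$$

The sequence $(\mathbf 1_{\Omega_n(x)}S_{n'}/\bar f_{n'})_{n'\ge n}$ is a nonnegative $\bar P$-supermartingale, and $\bar P(\Omega_n(x)^c)\le Ce^{-cx^2}$. By the maximal inequality, outside an event of probability $C/x$,

$$S_{n'}\le x\,(x/\sqrt n)^{\Lambda+\zeta}\,\bar f_{n'}\qquad\text{for all }n'\ge n.\tag{A.8}$$

**Denominator.** It suffices to use one component of the prior in (C1). Normalise the rows of the upper left $k\times k$ block of $Q$. The normalised block has a product Dirichlet law, whose density is bounded below on $\mathcal Q^\eta$. It is independent of the entries outside the block. For $a\le k$, the exit probability $\sum_{j>k}q_{aj}$ has a beta law with first parameter $m\alpha$.

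Let $\epsilon=1/(x\sqrt n)$, and define a probability measure $\tilde\pi$ in two steps.

1. Draw the normalised block and $g_1,\dots,g_k$ from $\pi_k(\cdot\mid\Theta_\eta)$, and call this parameter $\theta'$.
2. Draw the remaining coordinates from the prior, conditioned on (A.6) and on all $k$ exit probabilities being at most $\epsilon/2$.

The conditioning event has probability at least $c\epsilon^{km\alpha}$, uniformly over $\theta'\in\Theta_\eta$. Hence $\pi\ge c\epsilon^\Lambda\tilde\pi$.

Start the fitted chain from $\mu_{Q'}$. By Lemma A.4, the $\tilde\pi$-mixture law of $Y_{1:2n}$ is within $C/x$ of its law under $\bar P$. By (A.7), outside an event of probability $C/x$,

$$Z_{n'}\ge c\,(x\sqrt n)^{-\Lambda}\,\bar f_{n'}\qquad\text{for all }n'\le2n.\tag{A.9}$$

**Conclusion.** By (A.8) and (A.9), with probability at least $1-C/x$,

$$\max_{n\le n'\le2n}\int\ell(Q)^\zeta\,\pi(d\theta\mid Y_{1:n'})\le Cx^{1+2\Lambda+\zeta}\,n^{-\zeta/2}.$$

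Since $e(Q)\le\ell(Q)$, Markov's inequality gives (ii).

For (i), take $n=2^i$ and $x=i^2$, and apply the Borel–Cantelli lemma. For any $b>2(1+2\Lambda+\zeta)/\zeta$, the posterior probability that $\ell(Q)>(\log n)^b/\sqrt n$ tends to zero $\bar P$-almost surely. By Fubini's theorem, this holds $P^*$-almost surely for almost every $\theta^*\in\Theta_\eta$.

Finally, if $\ell(Q)\le\eta/2$, each of the $k$ retained states has stationary mass at least $\eta/4$. This gives the statement on $K_n$. ∎

### A.3 Proof of Theorem 2.2

Let $\phi$ be the vector of letter indicators, so that $z=\mathbf 1$. Choose $\eta$ below every entry of $H^*$, and small enough that $(Q^*,H')\in\mathcal R_\eta$ for all stochastic matrices $H'$ in a neighbourhood $U$ of $H^*$. Write $\Delta_{H'}$ for $\Delta_{\{(Q^*,H')\}}$, and $dH$ for Lebesgue measure on $\mathcal H^K$.

**Step 1: local inversion.** The map $H'\mapsto T(Q^*,H')=\sum_aA'_a\otimes H'_a\otimes B'_a$ has an injective differential at $H^*$. To see this, suppose that its derivative in a direction $\dot H$ vanishes. Contract the first and third indices with the $a$th columns of right inverses of $A^*$ and $B^*$. The result shows that $\dot H_a$ is a multiple of $H_a^*$. The entries of $\dot H_a$ sum to zero, so $\dot H_a=0$. After shrinking $U$, the map has a Lipschitz inverse on its image.

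Now fix $(Q,H)\in\mathcal Q_K\times\mathcal H^K$ with $s=s(H)>0$. We claim that

$$\operatorname{Leb}\{H'\in U:\Delta_{H'}(Q,H)\le4\epsilon\}\le C\epsilon^{k(L-1)}s^{-2(K-1)}\,\mathbf 1\{Q\in\Sigma(Q^*,C\epsilon/s^2)\}.\tag{A.10}$$

The indicator comes from Lemma A.2. By the same lemma, the minimising vectors $\mu$, over all $H'$ in this set, lie in $Cs^{-2(K-1)}$ balls of radius $\epsilon$. On each ball, $T(\mu,Q,H)$ varies by $O(\epsilon)$. The corresponding $H'$ therefore form a set of diameter $O(\epsilon)$, which proves (A.10).

**Step 2: averaging over the true emission matrix.** For $H'\in U$, let $R=I+H^{*+}(H'-H^*)$, where $H^{*+}$ is a right inverse of $H^*$. Then $H^*R=H'$ and $R\mathbf 1=\mathbf 1$. Shrink $U$ so that $R-I$ has operator norm at most $1/2$.

The map $H\mapsto HR$ sends stochastic matrices into $\mathcal H^K$. It changes $s(H)$ and $dH$ by factors bounded above and below, and

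$$\Delta_{H'}(Q,HR)\le4\,\Delta_{H^*}(Q,H).$$

Bound the density of $\pi_g$, make this change of variables, average over $H'\in U$ and use (A.10). For any measurable $\psi(Q)\ge0$ and $0\le\zeta\le1$, we obtain

$$\int_{\{\Delta_{H^*}\le\epsilon\}}\psi(Q)\,s(H)^{-\zeta}\,d\pi\le C\epsilon^{k(L-1)}\int_{\mathcal H^K}s(H)^{-\zeta-2(K-1)}\int_{\Sigma(Q^*,\,C\epsilon/s(H)^2)}\psi(Q)\,\pi(dQ)\,dH.\tag{A.11}$$

Take $\zeta<\min(1,\zeta_0)$ and insert the bounds of Lemma A.3. Since $k(k-1)+\Lambda\le K(K-1)-m$, the resulting power of $1/s(H)$ is at most

$$\zeta+2(K-1)+2\{K(K-1)-1+\zeta\}<2K^2<L-K+1.$$

It is integrable by the finite alphabet calculation of Section 3.1. As $d=k(k-1)+k(L-1)$, it follows that

$$\int_{\{\Delta_{H^*}\le\epsilon\}}\Psi\,d\pi\le C\epsilon^{d+\Lambda}\,\omega(\epsilon)$$

in each of the following cases.

| Range of $\alpha$ | $\Psi$ | $\omega(\epsilon)$ |
|---|---|---|
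| all $\alpha$ | $1$ or $s(H)^{-\zeta}$ | $1$ |
| $\alpha<\alpha_c$ | $\ell(Q,Q^*)^\zeta$ | $\epsilon^\zeta$ |
| $\alpha>\alpha_c$ | $\mathbf 1\{\min_j\mu_Q(j)\le v_n\}$ | $(v_n+\epsilon)^\zeta$ |

Apply Lemma A.1 with $\mathcal R=\{(Q^*,H^*)\}$ and a large fixed $x$. Markov's inequality on $\Omega_n(x)$ gives

$$\int\Psi\,\frac{f_n(Y_{1:n}\mid\theta)}{f_n^*(Y_{1:n})}\,d\pi=O_p\big(n^{-(d+\Lambda)/2}\,\omega(n^{-1/2})\big).\tag{A.12}$$

**Step 3: lower bounds.** First consider the parameters that satisfy the hypotheses of Lemma A.4 with $\theta'=\theta^*$. By the Dirichlet factorisation used in Section A.2, they have prior mass at least $c\epsilon^{d+km\alpha}$.

Next consider the splits (2.2) with $\bar a=a$ for $a\le k$ and $\bar j=1$ for $j>k$. For $j>k$, let $w_j$ range over $[1/(3K),1/(2K)]$, and let $g_j$ range over a small closed ball around $g_1^*$. The remaining coordinates are determined by (2.2). These parameters form a compact smooth graph of dimension $mL$ in the interior of the parameter space. Its codimension is

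$$K(K-1)+K(L-1)-mL=d+km\alpha_c,$$

so its $c\epsilon$-neighbourhood has prior mass at least $c'\epsilon^{d+km\alpha_c}$.

Start such a split from the law $(\mu_{Q^*}(\bar j)w_j)_j$. The classes then form a stationary chain with matrix $Q^*$, and the states within the classes are drawn independently with weights $w$. The observations thus have law $P^*$. Lemma A.4, with $k'=K$ and a smaller $\eta$, applies on the neighbourhood.

In both constructions, every parameter has an initial law under which $Y_{1:n}$ is within $C\epsilon\sqrt n$ of $P^*$ in total variation. Take $\epsilon=1/(x\sqrt n)$, mix over the construction with the smaller exponent, and use (A.7). This gives

$$P^*\big(Z_n<c\,(x\sqrt n)^{-(d+\Lambda)}f_n^*\big)\le C/x.\tag{A.13}$$

Together with (A.12) for $\Psi=1$, this proves (i). By (A.12) and (A.13), the posterior mean of each $\Psi$ in the table is $O_p(\omega(n^{-1/2}))$. Markov's inequality then gives (iii) and the first claim of (ii). The statement on $K_n$ follows as at the end of Section A.2. ∎
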